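# Bandwidth Thresholds for Optimal Local Model Averaging in Divergent-Dimensional Functional-Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when data-driven weights can match the local squared loss of the best convex combination of kernel estimators in a functional-coefficient time series regression. With sample size $T$, bandwidth $l$, $q$ regressors and $M$ candidates, the existing guarantee requires an approximation error of larger order than $q(MTl)^{1/2}$, so every candidate must be misspecified. We study nested candidates with up to $T^{1-\delta}l$ regressors and $l=O(T^{-1/5})$, assuming smoothness, moments of all orders and faster than polynomial mixing. A new pilot-projection weight rule is asymptotically optimal whenever the oracle risk dominates $Tl^5$. For $l=o(T^{-1/5})$ this is no restriction, and correct models of fixed dimension are covered. For $l=cT^{-1/5}$ it asks only that the oracle risk diverge, and no rule can dispense with this in general. For forward-validation weights we bound the excess loss by a multiple of $Tl^3$, up to a dimension term and a vanishing fraction of the oracle loss. The multiple is attained for $l=cT^{-a}$ with $1/5\le a<1/3$. Finally, with bounded regressors, $q^2=o(Tl)$, bounded conditional error variance and polynomial mixing, forward validation is optimal for any number of non-nested candidates once the approximation error dominates $q^2+Tl^3$.

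KEY WORDS: Asymptotic optimality; Forward validation; Functional-coefficient models; Model averaging; Pilot estimation

JEL Classification: C14, C22, C52.

## 1 Introduction

The effect of a predictor often depends on an observed state of the economy, such as the fiscal position or the phase of the business cycle. Functional-coefficient regressions describe this dependence by letting each coefficient be an unknown function of the state (Chen & Tsay, 1993; Cai et al., 2000). When many predictors are available, the appropriate model size may depend on the state too, which suggests averaging candidate models with local weights.

The usual justification of a weight rule is asymptotic optimality: its loss, divided by that of the best infeasible weights, tends to one. For constant weights, see Hansen (2007) and Hansen & Racine (2012) in linear models, and Li et al. (2018) and Zhuang et al. (2026) in varying-coefficient models. Sun et al. (2021) and Gao et al. (2026) let the weights vary with time and with the inputs.

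The closest work is that of Sun, Hong & Cai (working paper; SHC hereafter), who introduced local forward-validation model averaging (FVMA). Their Theorem 1 gives asymptotic optimality under the condition

$$q\,M^{1/2}(Tl)^{1/2}\big/\xi_T^{\rm SHC}\to0, \tag{1}$$

where $\xi_T^{\rm SHC}$ is the smallest expected local loss of an average of the pseudo-true models. Condition (1) excludes correct models and forces $q^2M=o(Tl)$. It also excludes the situation in which bias and variance are comparable. Sun et al. (2025) study state-varying weights for a different benchmark, the out-of-sample prediction risk.

Sharper results exist for linear regression with a fixed design and independent errors. Zhang (2021) needs the oracle risk to dominate $M^2$; see also Peng (2025). For nested models with sub-Gaussian errors, Peng et al. (2023) obtain risk optimality when it dominates a complexity that is at least $(1+\log M)^2$. Xu & Zhang (2024) show that Mallows-type weights are not loss optimal when a true model of fixed dimension is a candidate.

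This paper determines how far (1) can be relaxed. Write $\xi_T$ for the oracle risk, including variance, as defined in (5) below. Under the smoothness, moment and mixing conditions of Section 3, for nested candidates and $l=O(T^{-1/5})$, we prove the following.

1. A new rule is asymptotically optimal whenever $Tl^5/\xi_T\to0$ (Theorem 1). This is automatic for an undersmoothing bandwidth. For $l=cT^{-1/5}$ it allows $\xi_T$ to diverge arbitrarily slowly, whatever the number of candidates.
2. For $l=cT^{-1/5}$, no rule is optimal for all processes with bounded $\xi_T$ (Theorem 2).
3. FVMA itself is optimal once $\xi_T$ dominates $Tl^3$ and a dimension term (Theorem 3). The term $Tl^3$ is exact, including its constant, for $l=cT^{-a}$ with $1/5\le a<1/3$ (Theorem 4).

Our moment and mixing assumptions in these results are stronger than those stated by SHC. Theorem 5 therefore also relaxes (1) for FVMA under bounded regressors, second error moments and polynomial mixing. It allows non-nested candidates.

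Three difficulties arise. First, the regressors may contain lagged responses, so we cannot condition on the design. Second, the loss evaluates the estimated coefficient curves at the sample states. Third, when $\xi_T$ is small the loss does not concentrate, so the weights must track a random oracle.

To meet the third difficulty, we estimate the regression on a wider window and project that estimate on the convex hull of the candidates. The ingredients have precedents. Oversmoothed pilots are used for bandwidth choice by Härdle et al. (1992), and projection of a reference fit on submodels by Goutis & Robert (1998). We choose the pilot by the method of Lepski (1990). The cumulative-weight form of the nested risk appears in Hansen (2014) and Peng et al. (2023). That localizing in the state weakens serial dependence is the "whitening by windowing" principle of Hart (1996).

Section 2 describes the model and the weight rules. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

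## 2 Model and Its Implementation

### 2.1 Model Setup

For each $T$, let $\{U_t,X_t,Y_{t+h}\}$ be strictly stationary, with $U_t\in\mathbb R$, $X_t\in\mathbb R^q$ and

$$Y_{t+h}=\mu_t+\epsilon_{t+h},\qquad \mu_t=X_t'\alpha(U_t),\qquad t=1,\dots,T.$$

The horizon $h\ge1$ and the state of interest $u_0$ are fixed. The law of the process and $q$ may change with $T$. As in SHC, the $m$-th candidate uses $X_t^{(m)}=(X_{t1},\dots,X_{tq_m})'$, where $1\le q_1<\dots<q_M\le q$. Only $q_M$ will be restricted, so $q$ may exceed $T$.

Let $f_U$ be the density of $U_t$, and put $\Sigma(u)=f_U(u)\mathbb E(X_tX_t'\mid U_t=u)$. We assume that $\Sigma(u_0)$ is nonsingular. A nonsingular lower-triangular transformation of $X_t$ changes no fitted value, so we use coordinates in which $\Sigma(u_0)=I$. All conditions refer to these coordinates.

### 2.2 Estimation Procedure

For a kernel $k$, the local constant estimator $\hat\alpha^{(m)}(u)$ minimizes

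$$\sum_{s=1}^T k\Big(\frac{U_s-u}{l}\Big)\big(Y_{s+h}-X_s^{(m)\prime}a\big)^2$$

over $a$. The fitted values are $\hat\mu_t^{(m)}=X_t^{(m)\prime}\hat\alpha^{(m)}(U_t)$.

Write $k_t=k((U_t-u_0)/l)$ and $\|z\|_K^2=\sum_tk_tz_t^2$. For $w$ in the unit simplex $\mathcal H_T\subset\mathbb R^M$, the averaging estimator and its local loss are

$$\hat\mu(w)=\sum_{m}w_m\hat\mu^{(m)},\qquad L(w)=\|\hat\mu(w)-\mu\|_K^2.$$

Data-driven weights $\bar w$ have the asymptotic optimality (OPT) property if

$$L(\bar w)\Big/\inf_{w\in\mathcal H_T}L(w)\xrightarrow{p}1 .$$

The candidates, the loss and this definition are those of SHC.

### 2.3 Selection of Local Weight

Let $\hat\alpha^{(m)}_{[-t]}(u_0)$ be computed without the observations in $I_t=\{s\ge1:t-h<s\le t\}$. The FVMA weights $\hat w$ minimize, over $\mathcal H_T$,

$$\mathrm{FV}(w)=\sum_tk_t\Big\{Y_{t+h}-\sum_mw_mX_t^{(m)\prime}\hat\alpha^{(m)}_{[-t]}(u_0)\Big\}^2. \tag{2}$$

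The pilot-projection model averaging (PPMA) weights $\check w$ are obtained as follows, where $c_0>0$ is any constant.

**Algorithm 1: Computing $\check w$.**

*Step 1.* For each $m$, put $g_m=(q_m/T)^{1/5}$. Let $(\check a_m,\check b_m)$ minimize

$$\sum_tk\Big(\frac{U_t-u_0}{g_m}\Big)\Big[Y_{t+h}-X_t^{(m)\prime}\{a+b(U_t-u_0)\}\Big]^2,$$

and put $\check\mu_t^{(m)}=X_t^{(m)\prime}\{\check a_m+\check b_m(U_t-u_0)\}$.

*Step 2.* With $\lambda_m^2=c_0(Tl^5)^{1/10}q_m^{9/10}$, select

$$\hat m=\min\big\{m:\|\check\mu^{(m')}-\check\mu^{(m)}\|_K\le\lambda_{m'}\ \text{for all }m'>m\big\}. \tag{3}$$

*Step 3.* Let $\check w$ minimize $\mathrm{PP}(w)=\|\hat\mu(w)-\check\mu^{(\hat m)}\|_K^2$ over $\mathcal H_T$.

Step 3 is a quadratic program. No step uses the oracle risk or knowledge of which models are correct.

### 2.4 Extension to Non-Nested Candidates

FVMA is also defined when each candidate uses an arbitrary subset of the original regressors. In our coordinates, the coefficient of such a candidate ranges over a subspace of $\mathbb R^q$. Let $\Pi_m$ be the orthogonal projection on that subspace. For nested candidates, $\Pi_m$ keeps the first $q_m$ coordinates. The smallest approximation error is

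$$\xi_T^*=Tl\min_{w\in\mathcal H_T}\Big\|\sum_mw_m\Pi_m\alpha(u_0)-\alpha(u_0)\Big\|^2 .$$

Candidates are nested in all results except Theorem 5.

## 3 Asymptotic Properties

Limits are taken as $T\to\infty$. The positive constants $c,C,C_p,\delta$ do not depend on $T$, and $\mathcal U$ is a fixed neighborhood of $u_0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and a dot for a derivative. The strong mixing coefficients of $\{U_t,X_t,Y_{t+h}\}$ are $\alpha_{\rm mix}(j)$. Put

$$n=Tl,\qquad \kappa=\int v^2k(v)\,dv,\qquad \Omega_j(u)=f_U(u)\,\mathbb E(X_{tj}^2\epsilon_{t+h}^2\mid U_t=u).$$

**Condition (C.1).** *The density $f_U$ is at most $C$ on $\mathcal U$. For every $s\ge1$, the density of $(U_t,U_{t+s})$ is at most $C$ on $\mathcal U^2$.*

**Condition (C.2).** *The process $(U_t,X_t,\epsilon_t)$ is adapted to a filtration $\mathcal F_t$ with $\mathbb E(\epsilon_{t+h}\mid\mathcal F_t)=0$.*

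**Condition (C.3).** *We have $\|\alpha(u_0)\|+\|\dot\alpha(u_0)\|\le C$, and for $u\in\mathcal U$,*

$$\|\Sigma(u)-I\|\le C|u-u_0|,\qquad \|\alpha(u)-\alpha(u_0)-(u-u_0)\dot\alpha(u_0)\|\le C(u-u_0)^2 .$$

**Condition (C.4).** *The kernel is a symmetric density that vanishes outside $[-1,1]$. It is Lipschitz on $\mathbb R$, and $\dot k$ has bounded variation.*

**Condition (C.5).**

*(i) For every $p\ge1$, $\mathbb E(|\epsilon_{t+h}|^p+|z'X_t|^p\mid U_t=u)\le C_p$ for all unit vectors $z$ and all $u\in\mathcal U$.*

*(ii) There are integers $b=b_T=T^{o(1)}$ with $\alpha_{\rm mix}(b)=O(T^{-p})$ for every $p$.*

*(iii) For $j\le q_M$ and $u\in\mathcal U$, $\Omega_j(u_0)\ge c$ and $|\Omega_j(u)-\Omega_j(u_0)|\le C|u-u_0|$.*

**Condition (C.6).** *$Tl^5\le C$ and $q_M\le T^{1-\delta}l$.*

**Remark 1.** Condition (C.2) allows lagged responses as regressors, conditional heteroskedasticity and overlapping $h$-step errors. Condition (C.4) covers the Epanechnikov kernel but not the uniform kernel. Geometric mixing, uniformly in $T$, implies (C.5)(ii). Condition (C.6) admits every bandwidth allowed by SHC, and $M$ may be as large as $q_M$.

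Define the cumulative weights $\gamma_j=\sum_{m:q_m\ge j}w_m$ and the variances $\omega_j=\Omega_j(u_0)\int k^2$. The first-order risk and the oracle risk are

$$R(w)=\sum_{j=1}^q\Big[\gamma_j^2\omega_j+n(1-\gamma_j)^2\big\{\alpha_j(u_0)^2+\kappa l^2\dot\alpha_j(u_0)^2\big\}\Big], \tag{4}$$

$$\xi_T=\min_{w\in\mathcal H_T}R(w). \tag{5}$$

Clearly $\xi_T\ge\xi_T^*$. Since $\gamma_1=1$, $\xi_T$ is also bounded away from zero.

**Theorem 1 (Asymptotic Optimality of PPMA).** *Suppose that Conditions (C.1)–(C.6) hold and $Tl^5/\xi_T\to0$. Then*

$$\frac{L(\check w)}{\inf_{w\in\mathcal H_T}L(w)}\xrightarrow{p}1 .$$

*In particular, if $l=o(T^{-1/5})$, Conditions (C.1)–(C.6) alone imply OPT.*

Theorem 1 covers misspecified, nearly correct and correct candidates in one statement. It uses a feature of kernel estimation with no counterpart in parametric least squares: observations outside the candidates' window carry information about their estimation errors. The comparison is with the best average of the given candidates. We do not claim that this average improves on the pilot.

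The next result shows that the remaining condition cannot be removed.

**Theorem 2 (Necessity).** *Let $l=cT^{-1/5}$, let $k$ satisfy (C.4), and fix $\Lambda\ge0$. There are two sequences of data generating processes with the same two candidate models, both satisfying (C.1)–(C.6) and $\Lambda\le\xi_T\le\Lambda+2\int k^2$, such that no data-driven weights have the OPT property under both.*

We now turn to the weights of SHC.

**Theorem 3 (Oracle Inequality for FVMA).** *Under Conditions (C.1)–(C.6), for every $\nu>0$,*

$$L(\hat w)\le\{1+o_p(1)\}\inf_{w\in\mathcal H_T}L(w)+\big\{\kappa\|\dot\alpha(u_0)\|^2+o_p(1)\big\}Tl^3+o_p\Big(T^\nu\Big\{1+\frac{q_M^2}{Tl}\Big\}\Big).$$

*FVMA has the OPT property if $Tl^3/\xi_T\to0$ and $\xi_T\ge T^{\nu}\{1+q_M^2/(Tl)\}$ for some $\nu>0$.*

**Theorem 4 (Sharpness for FVMA).** *Let $l=cT^{-a}$ with $1/5\le a<1/3$, let $k$ satisfy (C.4), and fix $\Lambda\ge0$. There is a sequence of processes with two candidates, satisfying (C.1)–(C.6), $\|\dot\alpha(u_0)\|=1$ and $q_M=o(Tl^3)$, for which*

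$$\inf_{w\in\mathcal H_T}L(w)=\{\Lambda+o_p(1)\}Tl^3,\qquad L(\hat w)=\{\Lambda+\kappa+o_p(1)\}Tl^3 .$$

The loss ratio of FVMA in Theorem 4 tends to $1+\kappa/\Lambda$, and it diverges if $\Lambda=0$. PPMA is optimal for the same processes, by Theorem 1.

**Remark 2.** Criterion (2) evaluates the coefficients at $u_0$, whereas the loss evaluates them at $U_t$. FVMA therefore targets $R^0(w)$, defined as (4) without the terms $\dot\alpha_j(u_0)^2$. This is the right target for the pointwise loss $n\|\sum_mw_m\hat\alpha^{(m)}(u_0)-\alpha(u_0)\|^2$, with estimators padded by zeros. For that loss, Lemma 6 shows that under (C.1)–(C.6) FVMA is optimal once $\min_wR^0(w)\ge T^\nu(1+q_M^2/n+l^2q_M)$ for some $\nu>0$.

**Remark 3.** Let $l=cT^{-1/5}$ and $\alpha_j(u)=j^{-s}a(u)$, with $s>1/2$, $a$ smooth and $a(u_0)\ne0$. Take all nested models up to a size $q_M\asymp n^{1/(2s)}$, the order that balances bias and variance. Then $\xi_T\asymp n^{1/(2s)}$, and (1) fails for every $s$. Under (C.1)–(C.5), Theorem 3 gives OPT for FVMA when $s<1$, and Theorem 1 gives OPT for PPMA for every $s>1/2$.

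Finally, for the candidates of Section 2.4, the following condition can replace (C.5) and (C.6).

**Condition (C.7).** *$l\to0$, $q^2=o(Tl)$, $\|X_t\|^2\le Cq$, $\mathbb E(\epsilon_{t+h}^2\mid U_t,X_t)\le C$ and $\alpha_{\rm mix}(j)\le Cj^{-2}$.*

**Theorem 5 (Non-Nested Candidates).** *Let the candidates be any collection of subsets of the regressors. Under Conditions (C.1)–(C.4) and (C.7), with $r_T^2=q^2+Tl^3$,*

$$L(\hat w)^{1/2}\le\inf_{w\in\mathcal H_T}L(w)^{1/2}+O_p(r_T),$$

*and FVMA has the OPT property if $r_T^2/\xi_T^*\to0$. If (C.7) is replaced by (C.5)(i)–(ii) and by (C.6) with $q$ in place of $q_M$, the same holds with $r_T^2=T^\nu q+Tl^3$, for every $\nu>0$.*

**Remark 4.** Read the pseudo-true coefficients of SHC as the local projections $\Pi_m\alpha(u_0)$. Then (C.3) gives $(\xi_T^{\rm SHC})^{1/2}=(\xi_T^*)^{1/2}+O((Tl^3)^{1/2})$. Their bandwidths satisfy $Tl^3=O(n^{1/2})$, and (1) forces $q=o(n^{1/2})$. Hence (1) implies $(q^2+Tl^3)/\xi_T^*\to0$, a condition in which $M$ does not appear.

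## 4 Conclusion

For nested functional-coefficient regressions satisfying (C.1)–(C.6), asymptotic optimality does not require misspecification. Pilot-projection weights achieve it whenever the oracle risk dominates $Tl^5$, and at the bandwidth $cT^{-1/5}$ this requirement cannot be dropped for any rule. Forward validation can lose an additional $\kappa\|\dot\alpha(u_0)\|^2Tl^3$, because it ignores the slopes of the coefficients.

Several questions remain. We do not know whether the term $q_M^2/(Tl)$ in Theorem 3 is needed. The results are pointwise in $u_0$ and asymptotic. The finite-sample behavior of PPMA, including the choice of $c_0$, has not been examined here.

## References

Cai, Z., Fan, J. & Yao, Q. (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association* **95**, 941–956.

Chen, R. & Tsay, R. S. (1993). Functional-coefficient autoregressive models. *Journal of the American Statistical Association* **88**, 298–308.

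Dehling, H. & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* **10**, 689–701.

Gao, Z., He, B. & Yang, Y. (2026). Combining pre-trained models via localized model averaging. arXiv:2605.13421.

Goutis, C. & Robert, C. P. (1998). Model choice in generalised linear models: A Bayesian approach via Kullback–Leibler projections. *Biometrika* **85**, 29–37.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* **75**, 1175–1189.

Hansen, B. E. (2014). Model averaging, asymptotic risk, and regressor groups. *Quantitative Economics* **5**, 495–530.

Hansen, B. E. & Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics* **167**, 38–46.

Härdle, W., Hall, P. & Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *Journal of the American Statistical Association* **87**, 227–233.

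Hart, J. D. (1996). Some automated methods of smoothing time-dependent data. *Journal of Nonparametric Statistics* **6**, 115–142.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

Li, C., Li, Q., Racine, J. S. & Zhang, D. (2018). Optimal model averaging of varying coefficient models. *Statistica Sinica* **28**, 2795–2809.

Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. & Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability* **42**, 906–945.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., Li, Y. & Yang, Y. (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

Sun, Y., Hong, S. & Cai, Z. Optimal local model averaging for divergent-dimensional functional-coefficient regressions. Working paper.

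Sun, Y., Hong, S. & Cai, Z. (2025). State-varying model averaging prediction. Working paper, University of Kansas.

Sun, Y., Hong, Y., Lee, T.-H., Wang, S. & Zhang, X. (2021). Time-varying model averaging. *Journal of Econometrics* **222**, 974–992.

Xu, W. & Zhang, X. (2024). On asymptotic optimality of least squares model averaging when true model is included. arXiv:2411.09258.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* **37**, 388–407.

Zhuang, Y., Lv, J. & Li, T. (2026). Spatially varying coefficient Mallows model averaging. arXiv:2603.13930.

## Appendix

We first fix notation and prove six lemmas, all under Conditions (C.1)–(C.6). We may take $b\ge h$. Put

$$v_t=(U_t-u_0)/l,\qquad \varsigma=Tl^5=nl^4,\qquad \eta=(q_M/n)^{1/2}+l .$$

By (C.6), $\eta\le CT^{-c}$.

We write $A\prec a$, or $A=O_\prec(a)$, if for each $\nu>0$, with probability tending to one, $|A|\le T^\nu a$ for all values of the free indices simultaneously. Bounds on all moments give such statements for polynomially many indices, by Markov's inequality and a union bound. All $O_p$ and $o_p$ terms are uniform in $m$ and $w$.

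Rotate the coordinates beyond $q_M$ so that $\alpha(u_0)$ and $\dot\alpha(u_0)$ are supported on the first $d=\min(q,q_M+2)$ coordinates. This changes neither the conditions, the estimators, $R$ nor $R^0$. Let $x_t$ consist of the first $d$ coordinates of $X_t$, and regard these two vectors and the $\Pi_m$ as living in $\mathbb R^d$. Put

$$\theta(v)=\theta_0+v\theta_1,\qquad\theta_0=\sqrt n\,\alpha(u_0),\qquad\theta_1=\sqrt n\,l\,\dot\alpha(u_0).$$

For an absolutely continuous function $a$ on $[-1,1]$, define

$$\|a\|_k^2=\int k\|a\|^2,\qquad \|a\|_*^2=\int_{-1}^1(\|a\|^2+\|\dot a\|^2),\qquad(\mathcal Xa)_t=n^{-1/2}x_t'a(v_t).$$

We have $\sup\|a\|\le C\|a\|_*$, and $\|a\|_*\le C\|a\|_k$ if $a$ is affine. Moreover $\mu=\mathcal X\theta+\rho$, where

$$\rho_t=X_t'\{\alpha(U_t)-\alpha(u_0)-(U_t-u_0)\dot\alpha(u_0)\},\qquad \|\rho\|_K=O_p(\varsigma^{1/2}).$$

Let $\Gamma=\sum_mw_m\Pi_m=\mathrm{diag}(\gamma_j)$, and put

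$$V_m=\sum_{j\le q_m}\omega_j,\qquad B_m=\|(I-\Pi_m)\theta\|_k^2,\qquad B_m^0=\|(I-\Pi_m)\theta_0\|^2,$$

with $R_m=V_m+B_m$ and $R_m^0=V_m+B_m^0$. Then $V_m\asymp q_m$ and $R(w)=\sum_j\gamma_j^2\omega_j+\|(I-\Gamma)\theta\|_k^2$.

We use two inequalities from Hall & Heyde (1980). Davydov's inequality states that $|\mathrm{cov}(A,A')|\le8\alpha_{\rm mix}(j)^{1/2}\|A\|_{L^4}\|A'\|_{L^4}$ for variables separated by $j$ time units. Burkholder's inequality states that $\|\sum_t\phi_t\|_{L^p}^2\le C_p\|\sum_t\phi_t^2\|_{L^{p/2}}$ for martingale differences and $p\ge2$.

Call $\phi_t=\phi(U_t,X_t,\epsilon_{t+h})$ *$g$-regular* if it vanishes for $|U_t-u_0|>2g$ and $\mathbb E|\phi_t|^p\le C_pg$ for every $p\ge1$.

**Lemma 1.** *Let $g\in\{l,g_1,\dots,g_M\}$.*

*(a) If $\phi_t$ is $g$-regular, then $\|\sum_t(\phi_t-\mathbb E\phi_t)\|_{L^p}\le C_pb\sqrt{Tg}$. If also $\mathbb E(\phi_t\mid\mathcal F_t)=0$, the factor $b$ can be omitted.*

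*(b) With the supremum taken over intervals $\mathcal I\subset[-2,2]$,*

$$\mathcal E_g\equiv\sup_{\mathcal I}\Big\|\frac1{Tg}\sum_t1\Big\{\frac{U_t-u_0}{g}\in\mathcal I\Big\}x_tx_t'-|\mathcal I|\,I\Big\|\le Cg+O_\prec\big(\sqrt{d/(Tg)}\big).$$

*Proof.* By (C.6), $cl\le g\le CT^{-1/25}$ and $d\le CT^{-\delta}Tg$.

Let $p$ be a multiple of four. For independent centered symmetric $d\times d$ matrices, the matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4) gives

$$\mathbb E\,\mathrm{tr}\Big(\sum_tA_t\Big)^p\le C_p\,d\,\Big\{\Big\|\sum_t\mathbb EA_t^2\Big\|^{p/2}+\sum_t\mathbb E\|A_t\|^p\Big\}. \tag{A.1}$$

Now let $A_t$ be a centered function of $(U_t,X_t,\epsilon_{t+h})$ whose entries have bounded moments, and let $t$ run through one residue class modulo $b$. The left side of (A.1) is a sum of at most $(Td)^p$ expectations of products of $p$ entries. Group the factors by time and apply Davydov's inequality at most $p$ times. Each expectation then differs from its value under independence by at most $C_p\alpha_{\rm mix}(b)^{1/2}$. By (C.5)(ii), (A.1) holds for each class up to an additive $o(1)$.

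Taking scalar $A_t$ and adding the $b$ classes proves the first claim in (a). Under the additional hypothesis, each residue class modulo $h$ is a martingale difference sequence. The first claim, applied to $\phi_t^2$, gives

$$\Big\|\sum_t\phi_t^2\Big\|_{L^{p/2}}\le C_p(Tg+b\sqrt{Tg})\le C_pTg .$$

Burkholder's inequality finishes (a).

For (b), let $A_t$ be the centered version of $1\{(U_t-u_0)/g\in\mathcal I\}x_tx_t'$. By (C.5)(i), $\|\mathbb EA_t^2\|\le Cgd$ and $\mathbb E\|A_t\|^p\le C_pgd^p$. Hence the $L^p$ norm of $\|\sum_tA_t\|$ is at most $C_pbT^{2/p}\sqrt{Tgd}$. By (C.3), the mean of the normalized sum is within $Cg$ of $|\mathcal I|I$. A union bound proves (b) for intervals with endpoints on a grid of mesh $1/T$. The sum is monotone in $\mathcal I$ in the positive semidefinite order, which extends the bound to all intervals. □

A function of bounded variation on $[-2,2]$ is a signed mixture of indicators of intervals, with finite total mass. Lemma 1(b) therefore controls Gram matrices weighted by such functions. In particular, for $|v|\le1$, the matrix $\hat\Sigma(v)=n^{-1}\sum_tk(v_t-v)x_tx_t'$ satisfies

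$$\|\hat\Sigma(v)-I\|+\|\partial_v\hat\Sigma(v)\|\le C\mathcal E_l\prec\eta. \tag{A.2}$$

Next put $E(v)=n^{-1}\sum_t1\{-2\le v_t\le v\}x_tx_t'-(v+2)I$. Integration by parts gives

$$\|\mathcal Xa\|_K^2-\|a\|_k^2=-\int_{-1}^1(\dot k\,a'Ea+2k\,\dot a'Ea).$$

Thus, for all $a$, including functions that depend on the data,

$$\big|\|\mathcal Xa\|_K^2-\|a\|_k^2\big|\le C\mathcal E_l\|a\|_*^2. \tag{A.3}$$

**Lemma 2.** *We have $\sum_mw_mR_m^{1/2}\le C\{R(w)\log T\}^{1/2}$, and likewise for $R_m^0$ and $R^0$. There is an index $m^*$ with $R_{m^*}\le4\xi_T$.*

*Proof.* From the definition of $\gamma_j$,

$$R(w)=\sum_{m,m'}w_mw_{m'}\{\min(V_m,V_{m'})+\min(B_m,B_{m'})\}.$$

Given numbers $0\le y_m\le CT$, let $p_i$ be the total weight of $\{m:2^{i-1}<y_m\le2^i\}$, for $1\le i\le C\log T$. By the Cauchy–Schwarz inequality,

$$\sum_mw_my_m^{1/2}\le1+\sum_ip_i2^{i/2}\le1+\Big\{C\log T\sum_{m,m'}w_mw_{m'}\min(y_m,y_{m'})\Big\}^{1/2}.$$

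Apply this to $V_m$, $B_m$ and $B_m^0$, and use $R\ge R^0\ge c$.

For the last claim, take a minimizer of $R$, and let $m^*$ be the largest $m$ with $\gamma_{q_m}\ge1/2$. Then $\gamma_j\ge1/2$ for $j\le q_{m^*}$, and $1-\gamma_j>1/2$ for the other $j$. □

**Lemma 3.** *Let $F$ be a deterministic function supported in $[-2,2]$ with $|F|\le C$, and put $Z_j(F)=n^{-1/2}\sum_tF(v_t)x_{tj}\epsilon_{t+h}$. There are random variables $A,A'\ge0$, with $\mathbb EA\le C$ and $\mathbb EA'\le C_\nu T^\nu$ for every $\nu>0$, such that for all $J\le q_M$,*

$$\Big|\sum_{j\le J}\Big\{Z_j(F)^2-\Omega_j(u_0)\int F^2\Big\}\Big|\le A\sqrt J\log^2(2J)+A'\eta J. \tag{A.4}$$

*For fixed $j\le q_M$ and fixed $F$ with $\int F^2>0$, the ratio $Z_j(F)/\{\Omega_j(u_0)\int F^2\}^{1/2}$ is asymptotically standard normal.*

*Proof.* Put $\phi_{tj}=F(v_t)x_{tj}\epsilon_{t+h}$. We split $Z_j^2=n^{-1}\sum_{s,t}\phi_{sj}\phi_{tj}$ into three parts.

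*Terms with $s=t$.* By Lemma 1(a) and (C.5)(iii),

$$\mathbb E\max_{j\le q_M}\Big|n^{-1}\sum_t\phi_{tj}^2-\Omega_j(u_0)\int F^2\Big|\le C_\nu T^\nu\eta. \tag{A.5}$$

*Terms with $0<|s-t|<b$.* Put $\phi_t^*=\max_j|\phi_{tj}|$. By (C.1), $\phi_s^*\phi_t^*\ne0$ with probability at most $Cl^2$. Hölder's inequality gives $\mathbb E\phi_s^*\phi_t^*\le C_\nu T^\nu l^2$. The maximum over $j$ of the absolute value of this part therefore has expectation at most $C_\nu bT^\nu l$. This bound and (A.5) supply $A'$.

*Terms with $|s-t|\ge b$.* They sum to $Q_j=2n^{-1}\sum_t\phi_{tj}P_{tj}$, where $P_{tj}=\sum_{s\le t-b}\phi_{sj}$ is $\mathcal F_t$-measurable. For a set $\mathcal J$ of indices, put $\chi_t=\sum_{j\in\mathcal J}\phi_{tj}P_{tj}$. By (C.2), both $\chi_t$ and $\phi_{tj}$ are serially uncorrelated at lags of $h$ or more. In particular $\mathbb EP_{tj}^2\le Cn$.

The matrix $(\mathbb E\phi_{ti}\phi_{tj})_{i,j}$ has norm at most $Cl$. Davydov's inequality thus gives

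$$\mathbb E\chi_t^2=\sum_{i,j\in\mathcal J}\mathbb E(\phi_{ti}\phi_{tj})\,\mathbb E(P_{ti}P_{tj})+O(T^{-2})\le Cl\,n|\mathcal J| .$$

Hence $\mathbb E(\sum_{j\in\mathcal J}Q_j)^2\le C|\mathcal J|$. For $J\le2^i$, the set $\{1,\dots,J\}$ is a union of at most $i+1$ dyadic intervals, so

$$\mathbb E\max_{J\le2^i}\Big(\sum_{j\le J}Q_j\Big)^2\le C(i+1)^22^i .$$

Summing over $i$ shows that $A=\max_J|\sum_{j\le J}Q_j|/\{\sqrt J\log^2(2J)\}$ has a bounded second moment. This proves (A.4).

The same calculations give $\mathrm{var}\,Z_j=\Omega_j(u_0)\int F^2+o(1)$. Cut the sample into blocks of length $\lceil b\log T\rceil$, separated by gaps of length $b$. The gaps contribute variance $O(1/\log T)$. The block sums are uncorrelated, and their joint characteristic function factorizes up to $CT\alpha_{\rm mix}(b)^{1/2}$. Their fourth moments add up to at most $C(b\log T)^3/n\to0$. Lyapunov's theorem gives the normal limit. □

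For $|v|\le1$, define

$$S(v)=n^{-1/2}\sum_tk(v_t-v)x_t\epsilon_{t+h},$$

$$N(v)=n^{-1/2}\sum_tk(v_t-v)x_t\{l(v_t-v)x_t'\dot\alpha(u_0)+\rho_t\},$$

and put $G=S+N$ and $\beta=\mathbb EN$. For every deterministic unit vector $z$,

$$\big\|\|z'S\|_*\big\|_{L^p}\le C_p,\qquad\big\|\|z'(N-\beta)\|_*\big\|_{L^p}\le C_pbl,\qquad\|\beta\|_*\le C\varsigma^{1/2}. \tag{A.6}$$

The first two bounds follow from Lemma 1(a), applied to the functions and their derivatives, and Minkowski's inequality. For the third, $\int k(s-v)(s-v)\,ds=0$ for every $v$. In the mean of the slope term we may therefore replace $\Sigma(u_0+ls)$ by $\Sigma(u_0+ls)-I$. By (C.3), both terms of $\beta$ and their derivatives are then $O(\sqrt n\,l^2)$.

Lemma 1(a) and Minkowski's inequality also give

$$\|W_m\|_{L^p}\le C_pB_m^{1/2},\qquad\text{where }W_m=\langle S,(I-\Pi_m)\theta\rangle_k. \tag{A.7}$$

Let $\hat\theta_m(v)=\sqrt n\,\hat\alpha^{(m)}(u_0+lv)$, padded with zeros, and let $\hat\theta_w=\sum_mw_m\hat\theta_m$. Then $\hat\mu(w)=\mathcal X\hat\theta_w$ on the window $|v_t|\le1$. The linearized loss is

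$$L^\circ(w)=\|\Gamma(\theta+S)-\theta\|_k^2 .$$

**Lemma 4.** *The following hold uniformly in $w$.*

*(a) $\|\hat\theta_w-\theta\|_*\prec R^{1/2}$ and $\|\hat\theta_w-\Gamma(\theta+S)\|_k\le C\varsigma^{1/2}+O_\prec(\eta R^{1/2})$.*

*(b) $|L^{1/2}-(L^\circ)^{1/2}|\le O_p(\varsigma^{1/2})+O_\prec(\eta^{1/2}R^{1/2})$.*

*(c) $|L-R|\le R/\log T+O_\prec(1)$.*

*(d) $L^\circ/R=O_p(1)$ and $R/L^\circ=O_p(1)$.*

*Proof.* Let $H_m(v)$ be the inverse of the leading $q_m\times q_m$ block of $\hat\Sigma(v)$, padded with zeros. By (A.2), with probability tending to one it exists for all $m$ and $v$, and $H_m-\Pi_m$ and its derivative are $O_\prec(\eta)$.

The normal equations read $\hat\theta_m=H_m(\hat\Sigma\theta+G)$. Since $H_m\hat\Sigma\Pi_m=\Pi_m$ and $H_m(I-\Pi_m)=0$,

$$\hat\theta_m=\Pi_m(\theta+S+\beta)+\varrho_m, \tag{A.8}$$

where

$$\varrho_m=\Pi_m(N-\beta)+(H_m-\Pi_m)\Pi_mG+H_m(\hat\Sigma-I)(I-\Pi_m)\theta .$$

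By (A.6), $\|\Pi_mS\|_*+\|\Pi_mG\|_*\prec q_m^{1/2}$. Hence

$$\varrho_m=\Pi_m\varrho_m,\qquad\|\varrho_m\|_*\prec\eta R_m^{1/2},\qquad\|\varrho_m(0)\|\prec\eta(R_m^0)^{1/2}. \tag{A.9}$$

Averaging over $m$ and using Lemma 2 proves (a). Part (b) follows from (a), (A.3) and the identity $\hat\mu(w)-\mu=\mathcal X(\hat\theta_w-\theta)-\rho$.

For (c), expand the square to get

$$L^\circ-R=\sum_j\gamma_j^2(\|S_j\|_k^2-\omega_j)-2\sum_{m<m'}w_mw_{m'}(W_m-W_{m'}). \tag{A.10}$$

Apply (A.4) with $F=k(\cdot-v)$ and integrate against $k(v)\,dv$. This bounds $\sum_{j\le J}(\|S_j\|_k^2-\omega_j)$ by an expression of the same form as the right side of (A.4).

The numbers $\pi_J=\gamma_J^2-\gamma_{J+1}^2\ge0$ add up to one and satisfy

$$\sum_j\gamma_j^2y_j=\sum_J\pi_J\sum_{j\le J}y_j,\qquad\sum_J\pi_JJ=\|\gamma\|^2\le CR. \tag{A.11}$$

So the first sum in (A.10) is $O_\prec(R^{1/2}+\eta R)$. The second is $O_\prec(R^{1/2})$, by (A.7) and Lemma 2. Together with (b), this gives $L-R\prec R^{1/2}+\eta^{1/2}R$, which implies (c).

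For (d), the integrated form of (A.4) and (A.11) give $\|\Gamma S\|_k^2=O_p(\|\gamma\|^2)$. Hence $L^\circ=O_p(R)$.

For the converse, we use a component of the noise that no choice of weights can cancel against the bias. Let $\psi$ be the function $v^2-\kappa$, scaled so that $\|\psi\|_k=1$. It is orthogonal to every affine function, in particular to each coordinate of $\theta$. Also $\langle S_j,\psi\rangle_k=Z_j(F)$ for

$$F(s)=\int k(s-v)k(v)\psi(v)\,dv .$$

This function is not zero, because $\int s^2F(s)\,ds=\int(v^2-\kappa)k\psi>0$. Projecting each coordinate on $\psi$ gives

$$L^\circ(w)\ge\sum_j\gamma_j^2Z_j(F)^2 .$$

We claim that $\min_{J\le q_M}J^{-1}\sum_{j\le J}Z_j(F)^2$ is bounded away from zero in probability. For $J$ above a large constant $J_0$, this follows from (A.4). For $J\le J_0$, the average is at least $Z_1(F)^2/J_0$, and $Z_1(F)$ is asymptotically normal with variance bounded below.

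By (A.11), $\|\gamma\|^2=O_p(L^\circ)$. Finally,

$$\|(I-\Gamma)\theta\|_k\le(L^\circ)^{1/2}+\|\Gamma S\|_k=O_p\big((L^\circ)^{1/2}\big),$$

so $R=O_p(L^\circ)$. □

**Lemma 5.** *Let $\check\theta_m(v)=\sqrt n(\check a_m+lv\check b_m)$, padded with zeros, so that $\check\mu^{(m)}=\mathcal X\check\theta_m$. With $\sigma_m^2=\varsigma^{1/6}q_m^{5/6}$, uniformly in $m$,*

$$\|\check\theta_m-\Pi_m\theta\|_k\le O_p(1)\,\sigma_m+o_p(1)\,B_m^{1/2}.$$

*Proof.* Write $g=g_m$, $s_t=(U_t-u_0)/g$ and $z_t=(X_t^{(m)\prime},s_tX_t^{(m)\prime})'$. By Lemma 1(b), $(Tg)^{-1}\sum_tk(s_t)z_tz_t'$ is within $o_p(1)$ of $\mathrm{diag}(I,\kappa I)$. Since $l\le Cg$, with probability tending to one,

$$\|\check\theta_m-\Pi_m\theta\|_k\le C\sqrt n\,\Big\|\frac1{Tg}\sum_tk(s_t)z_t(\epsilon_{t+h}+y_t)\Big\|$$

for all $m$, where

$$y_t=x_t'(I-\Pi_m)\{\alpha(u_0)+gs_t\dot\alpha(u_0)\}+\rho_t .$$

Note that $\{q_m/(Tg)\}^{1/2}=g^2$. By Lemma 1(a), the norm of the part of the average containing $\epsilon_{t+h}$ is at most $C_pg^2$ in $L^p$. Take $p=120$ and use $\sum_mq_m^{-2}\le2$. This part is then $O_p(q_m^{1/60}g^2)$, uniformly in $m$.

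For the other part, put $\bar y_m=(B_m/n)^{1/2}+g$. Its mean has norm at most $Cg\bar y_m$, by (C.3) and $\Pi_m(I-\Pi_m)=0$. Each coordinate of $k(s_t)z_ty_t/\bar y_m$ is $g$-regular, so the deviation from the mean is $O_\prec(g^2\bar y_m)=o_p(g\bar y_m)$.

We conclude that

$$\|\check\theta_m-\Pi_m\theta\|_k=O_p\big(\sqrt n\,q_m^{1/60}g^2+gB_m^{1/2}\big).$$

Finally, $nq_m^{1/30}g^4=\varsigma^{1/5}q_m^{5/6}\le C\sigma_m^2$ and $\max_mg_m\to0$. □

**Lemma 6.** *Let $e=Y-\mathcal X\theta_0$, $a_w=\hat\theta_w(0)-\theta_0$ and $\zeta_T=1+\eta^2q_M$. Uniformly in $w$,*

$$\big|\|a_w\|^2-R^0\big|\le\frac{R^0}{\log T}+O_\prec(1),\qquad\big|\mathrm{FV}-\|e\|_K^2-R^0\big|\le\frac{R^0}{\log T}+O_\prec(\zeta_T).$$

*Consequently,*

$$R^0(\hat w)\le(1+3/\log T)\min_wR^0(w)+O_\prec(\zeta_T). \tag{A.12}$$

*Proof.* Write $e=\epsilon+\rho^0$, where $\rho_t^0=X_t'\{\alpha(U_t)-\alpha(u_0)\}$. Then $\|\rho^0\|_K=O_p(l\sqrt n)$ and $G(0)=n^{-1/2}\sum_tk_tx_te_t$.

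Let $a_m=\hat\theta_m(0)-\theta_0$, and let $\hat e_m=e-\mathcal Xa_m$ be the residuals of the fit at $u_0$. They satisfy $\|\hat e_m\|_K\le\|Y\|_K=O_p(\sqrt n)$. Let $H_{m,t}$ be $H_m(0)$ computed without $I_t$, and define

$$(\mathcal D_mz)_t=n^{-1}\sum_{s\in I_t}k_s\,x_t'H_{m,t}x_s\,z_s,\qquad D_m=\mathcal D_m\hat e_m .$$

Subtracting the normal equations with and without $I_t$ gives

$$X_t^{(m)\prime}\{\hat\alpha^{(m)}(u_0)-\hat\alpha^{(m)}_{[-t]}(u_0)\}=D_{mt}.$$

Therefore, with $D_w=\sum_mw_mD_m$,

$$\mathrm{FV}(w)-\|e\|_K^2=\|\mathcal Xa_w-D_w\|_K^2-2G(0)'a_w+2\langle e,D_w\rangle_K. \tag{A.13}$$

On the window, $|x_{tj}|+|\epsilon_{t+h}|\prec1$. Thus $\|H_{m,t}-\Pi_m\|\prec\eta$ and $n^{-1}x_t'H_{m,t}x_s\prec q_m/n$. Each $s$ lies in at most $h$ of the sets $I_t$, so for all $z$,

$$\|\mathcal D_mz\|_K\prec(q_m/n)\|z\|_K,\qquad\|D_m\|_K\prec q_m/\sqrt n\le\eta q_m^{1/2}. \tag{A.14}$$

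*The quadratic term of (A.13).* The argument for (A.10), with evaluation at $v=0$ in place of integration, gives

$$\|\Gamma S(0)-(I-\Gamma)\theta_0\|^2-R^0\prec(R^0)^{1/2}+\eta R^0 .$$

By (A.2), (A.8), (A.9), (A.14) and Lemma 2, both $\|a_w\|$ and $\|\mathcal Xa_w-D_w\|_K$ equal $(R^0)^{1/2}+O_\prec(1+\eta(R^0)^{1/2})$. This proves the first assertion.

*The linear terms of (A.13).* By (A.6), we have $G(0)'(I-\Pi_m)\theta_0\prec(B_m^0)^{1/2}$ and $\|\Pi_mN(0)\|\prec1+lq_m^{1/2}$. With (A.4), (A.8) and (A.9), this gives

$$G(0)'a_m=V_m+O_\prec\big((1+\eta q_m^{1/2})(R_m^0)^{1/2}\big).$$

Since $\|\hat e_m-\epsilon\|_K\prec l\sqrt n+(R_m^0)^{1/2}$, (A.14) yields

$$\langle e,D_m\rangle_K=\langle\epsilon,\mathcal D_m\epsilon\rangle_K+O_\prec\big(lq_m+q_m(R_m^0/n)^{1/2}\big).$$

In $\langle\epsilon,\mathcal D_m\epsilon\rangle_K$, the terms with $s=t$ add up to $V_m+O_\prec(\eta q_m)$, by (A.5). By (C.1), the number of pairs $s\in I_t\setminus\{t\}$ with both states in the window is $O_p(Tl^2)$. Each contributes $O_\prec(q_m/n)$, so together they contribute $O_\prec(lq_m)$.

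The terms $V_m$ therefore cancel in (A.13). By Lemma 2,

$$\mathrm{FV}-\|e\|_K^2-R^0\prec\eta R^0+(\zeta_TR^0)^{1/2}.$$

This implies the second assertion. Comparing $\hat w$ with a minimizer of $R^0$ gives (A.12). □

**Proof of Theorem 1.** Write $\xi=\xi_T$ and $\tau=\varsigma/\xi\to0$. By (A.3), $\|\mathcal Xa\|_K=\{1+o_p(1)\}\|a\|_k$ uniformly over affine $a$. Hence Lemma 5 gives, for $m<m'$,

$$\Big|\|\check\mu^{(m')}-\check\mu^{(m)}\|_K-(B_m-B_{m'})^{1/2}\Big|\le O_p(1)\,\sigma_{m'}+o_p(1)\,B_m^{1/2}. \tag{A.15}$$

*Step 1: the selected pilot.* Let $m^\circ$ be the largest $m$ with $q_m\le\xi\tau^{-1/7}$. Since $q_{m^*}\le C\xi$, we eventually have $m^\circ\ge m^*$, and so $B_{m^\circ}\le4\xi$. For $m>m^\circ$,

$$\lambda_m^2/\xi\ge c_0\tau^{-1/35}\to\infty,\qquad\sigma_m^2/\lambda_m^2\le c_0^{-1}\tau^{1/15}\to0 .$$

By (A.15), $m^\circ$ passes the test in (3) with probability tending to one. On that event $\hat m\le m^\circ$, and

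$$\sigma_{\hat m}^2\le\xi\tau^{1/21}=o(\xi). \tag{A.16}$$

The weighted arithmetic-geometric mean inequality gives $\lambda_m^2+\sigma_m^2\le C\tau^{1/10}(q_m+\xi)$. From (3) and (A.15) we then obtain

$$B_{\hat m}-B_m\le o_p(1)(q_m+\xi+B_{\hat m})\quad\text{for all }m>\hat m.$$

If $\hat m<m^*$, apply this with $m=m^*$. Otherwise $B_{\hat m}\le4\xi$. In both cases, with probability tending to one,

$$B_{\hat m}\le5\xi,\qquad B_{\hat m}-B_m\le o_p(1)(q_m+\xi)\quad\text{for all }m>\hat m. \tag{A.17}$$

Put $\theta^+=(I-\Pi_{\hat m})\theta$. By Lemma 5, (A.16) and (A.17),

$$\|\check\theta_{\hat m}-(\theta-\theta^+)\|_k=o_p(\xi^{1/2}). \tag{A.18}$$

*Step 2: expansion of the criterion.* By Lemma 4(a), (A.17) and (A.18), $\|\hat\theta_w-\check\theta_{\hat m}\|_*\prec R^{1/2}$. Since $\varsigma=o(R)$, (A.3), Lemma 4(a) and (A.18) give

$$\mathrm{PP}(w)^{1/2}=\|\Gamma(\theta+S)-\theta+\theta^+\|_k+o_p(R^{1/2}).$$

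The norm on the right is $O_p(R^{1/2})$, by Lemma 4(d). Squaring, and using $\langle\theta,\theta^+\rangle_k=\|\theta^+\|_k^2=B_{\hat m}$, we get

$$\mathrm{PP}(w)+B_{\hat m}=L^\circ(w)+2\langle\Gamma\theta,\theta^+\rangle_k+2\langle\Gamma S,\theta^+\rangle_k+o_p(R). \tag{A.19}$$

*Step 3: both inner products are $o_p(R)$.* By (A.17),

$$\|\Gamma\theta^+\|_k^2=\sum_{m,m'>\hat m}w_mw_{m'}\big(B_{\hat m}-B_{\min(m,m')}\big)\le o_p(1)(\|\gamma\|^2+\xi)=o_p(R).$$

Hence $|\langle\Gamma\theta,\theta^+\rangle_k|\le\|\Gamma\theta^+\|_k\|\theta^+\|_k=o_p(R)$.

The second inner product is

$$\langle\Gamma S,\theta^+\rangle_k=\sum_{m>\hat m}w_m(W_{\hat m}-W_m).$$

Fix an integer $J$. For $q_m\le J$, (A.6), (A.17) and $\xi\ge c$ give

$$|W_{\hat m}-W_m|\le\|\Pi_mS\|_k(B_{\hat m}-B_m)^{1/2}=o_p\big((J+\xi)^{1/2}\big)=o_p(\xi).$$

For the larger models, put

$$A=\max_{m:B_m\le5\xi}q_m^{-1/4}\xi^{-1/2}|W_m| .$$

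The index set is deterministic, so (A.7) gives $\mathbb EA^8\le C\sum_mq_m^{-2}\le C$. As $\gamma_j$ is nonincreasing, $\gamma_j\le\|\gamma\|j^{-1/2}$. Therefore

$$\sum_{m:q_m>J}w_mq_m^{1/4}\le\sum_{i\ge0}\gamma_{2^iJ}(2^{i+1}J)^{1/4}\le CJ^{-1/4}\|\gamma\| .$$

On the event $B_{\hat m}\le5\xi$, the models with $q_m>J$ thus contribute at most $CAJ^{-1/4}R$. Letting $T\to\infty$ and then $J\to\infty$ shows that $\langle\Gamma S,\theta^+\rangle_k=o_p(R)$.

*Step 4: conclusion.* Since $\varsigma=o(\xi)$, Lemma 4(b) and (d) give $L=L^\circ+o_p(R)$ and $R=O_p(L)$. So (A.19) becomes

$$\sup_{w\in\mathcal H_T}\frac{|\mathrm{PP}(w)+B_{\hat m}-L(w)|}{L(w)}\xrightarrow{p}0 .$$

The term $B_{\hat m}$ does not depend on $w$, so $\check w$ minimizes $\mathrm{PP}+B_{\hat m}$. The theorem follows. □

The next proof and that of Theorem 4 use the following *Gaussian design*. The state $U_t$ is uniform on $[u_0-\frac12,u_0+\frac12]$, $X_t\sim N(0,I_q)$ and $\epsilon_t\sim N(0,1)$, all independent of each other and over time. Conditions (C.1), (C.2) and (C.5) hold, $\Sigma(u)=I$, and $\omega_j=\omega\equiv\int k^2$.

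**Proof of Theorem 2.** The construction uses an observation of Xu & Zhang (2024, Example 3.1): the loss oracle gains from a weight of order $n^{-1/2}$ on an underfitted model.

Take the Gaussian design with $q_1=1$, $q_2=2$ and $q=3$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\varphi=1$ on $[-1,1]$. For $i=0,1$, let $P_i$ be the law of the sample when

$$\alpha(u)=\Big(0,\ 1-i\,n^{-1/2}\varphi\big((u-u_0)/l\big),\ (\Lambda/n)^{1/2}\Big)' .$$

Since $n^{-1/2}l^{-2}=\varsigma^{-1/2}$ is constant, (C.3) holds for both laws. By (4), $\Lambda\le\xi_T\le\Lambda+2\omega$ for both.

Under $P_0$, the log-likelihood ratio converges in law to $N(-\frac12\int\varphi^2,\int\varphi^2)$. By Le Cam's first lemma, the two sequences are mutually contiguous.

Let $L_i$ be the loss computed with the regression function of $P_i$. Suppose that $\bar w$ has the OPT property under both laws. By contiguity, $L_i(\bar w)/\inf L_i\to1$ in $P_0$-probability for both $i$. We work under $P_0$ from now on.

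Put $z=\sqrt n\,w_1$ and $\Delta=n^{-1/2}(\hat\mu^{(2)}-\hat\mu^{(1)})$, and let $\iota_j$ be the $j$-th unit vector. Then

$$L_i(w)=\|\hat\mu^{(2)}-\mu+i\,\mathcal X\iota_2-z\Delta\|_K^2 .$$

Here $N=0$ and $\rho=0$. By (A.8) and (A.9),

$$\hat\theta_2-\theta=\Pi_2S-\Lambda^{1/2}\iota_3+o_p(1),\qquad n^{-1/2}(\hat\theta_2-\hat\theta_1)=\iota_2+o_p(1)$$

in the norm $\|\cdot\|_*$. By (A.3) and polarization, $\|\Delta\|_K\to1$ in probability, $\inf L_i=O_p(1)$, and the minimizer of $L_i$ over real $z$ is

$$z_i=\int kS_2+i+o_p(1).$$

By Lemma 3, $\int kS_2=Z_2(k*k)$ has a nondegenerate centered normal limit. So with probability tending to $1/2$, both $z_0$ and $z_1$ lie in $[0,\sqrt n]$. On that event,

$$L_i(w)-\inf L_i=\|\Delta\|_K^2(z-z_i)^2,$$

and for every $w$ one of these two excess losses is at least $1/4-o_p(1)$. But both must be $o_p(1)$ at $\bar w$, which is a contradiction. □

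**Proof of Theorem 3.** By (4),

$$0\le R(w)-R^0(w)\le\kappa\|\dot\alpha(u_0)\|^2Tl^3 .$$

Hence (A.12) gives

$$R(\hat w)\le(1+3/\log T)\xi_T+\kappa\|\dot\alpha(u_0)\|^2Tl^3+O_\prec(\zeta_T).$$

We have $\zeta_T\le1+2q_M^2/n+2l^2q_M$, and $l^2q_M\le T^{-\delta}Tl^3$ by (C.6). Lemma 4(c) converts the display into the stated inequality. If $\xi_T\ge T^\nu$, the same lemma gives $\inf L/\xi_T\to1$ in probability, and the last assertion follows. □

**Proof of Theorem 4.** Take the Gaussian design with $q_1=1$, $q_2=\lceil Tl^3/(\log T)^{1/2}\rceil$ and $q=q_2+1$. Let $\alpha_2(u)=u-u_0$ and $\alpha_q(u)=\Lambda^{1/2}l$, and let all other coefficients vanish. Conditions (C.3) and (C.6) hold, and

$$R^0(w)=\omega+\omega(q_2-1)w_2^2+\Lambda Tl^3,\qquad R(w)=R^0(w)+\kappa(1-w_2)^2Tl^3 .$$

Taking $w_2=1$ shows that $\xi_T=\{\Lambda+o(1)\}Tl^3$. By (A.12),

$$\omega(q_2-1)\hat w_2^2\le3(\omega+\Lambda Tl^3)/\log T+O_\prec(1+\eta^2q_2).$$

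Since $a<1/3$, $q_2$ grows polynomially in $T$, and the right side is $o_p(q_2)$. Thus $\hat w_2\to0$ in probability, and $R(\hat w)=\{\Lambda+\kappa+o_p(1)\}Tl^3$. Lemma 4(c) completes the proof. □

**Proof of Theorem 5.** We keep the notation above, with $d=q$ and $x_t=X_t$. Now $H_m(v)$ is the inverse of $\Pi_m\hat\Sigma(v)\Pi_m$ on the range of $\Pi_m$. Put $\bar\Sigma=n^{-1}\sum_t1\{|v_t|\le2\}x_tx_t'$. In the second case of the theorem we may assume $\nu<\delta$, so $r_T=o(\sqrt n)$ in both cases. We first show that

$$\|\hat\Sigma-I\|_*=O_p(r_T/\sqrt n),\quad\|\bar\Sigma\|=O_p(1),\quad\|S\|_*=O_p(r_T),\quad\max_{|v_t|\le2}\|x_t\|=O_p(r_T). \tag{A.20}$$

In the second case, this follows from Lemma 1, (A.2), (A.6) and (C.5)(i).

Under (C.7), the last bound is immediate, and (C.2) gives $\mathbb E\|S\|_*^2\le Cq$. For bounded $F$ supported in $[-2,2]$, regard $A_t=F(v_t)x_tx_t'$ as an element of the Hilbert space of matrices with the Frobenius inner product. Its norm is at most $Cq$. For Hilbert-valued variables bounded by $B$ and $j$ time units apart, the covariance is at most $CB^2\alpha_{\rm mix}(j)$ in absolute value (Dehling & Philipp, 1982). Together with (C.1), this gives

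$$|\mathbb E\langle A_t-\mathbb EA_t,\ A_{t+j}-\mathbb EA_t\rangle|\le Cq^2\min(l^2,j^{-2}),\qquad j\ge1 .$$

These bounds add up to at most $Cq^2l$, which also bounds the term $j=0$. So the squared Frobenius norm of $n^{-1}\sum_t(A_t-\mathbb EA_t)$ has expectation at most $Cq^2/n$. By (C.3), the mean of $n^{-1}\sum_tA_t$ is within $Cl$ of $(\int F)I$. Take for $F$ the functions $k(\cdot-v)$ and $\dot k(\cdot-v)$ and the indicator of $[-2,2]$. This proves (A.20).

Put $\tilde G(v)=n^{-1/2}\sum_tk(v_t-v)x_te_t$, so that $\tilde G(0)=G(0)$. By the Cauchy–Schwarz inequality,

$$\|\tilde G-S\|_*^2\le C\|\bar\Sigma\|\sum_{|v_t|\le2}(\rho_t^0)^2=O_p(Tl^3).$$

The normal equations give

$$\hat\theta_m-\Pi_m\theta_0=H_m\{\tilde G+(\hat\Sigma-I)(I-\Pi_m)\theta_0\}.$$

By (A.20) and $\dot H_m=-H_m(\partial_v\hat\Sigma)H_m$, we have $\max_m\|H_m\|_*=O_p(1)$. The norm $\|\cdot\|_*$ is submultiplicative up to a constant, and $\|\theta_0\|\le C\sqrt n$. Hence

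$$\max_m\|\hat\theta_m-\Pi_m\theta_0\|_*=O_p(r_T).$$

No union bound over $m$ is involved.

Let $c_w=(\sum_mw_m\Pi_m-I)\theta_0$, so that $\min_w\|c_w\|^2=\xi_T^*$. By (A.20), $\|\mathcal Xc_w\|_K=\|c_w\|+O_p(r_T)$. Applying $\sup|x_t'a|\le C\|x_t'a\|_*$ for each $t$ gives $\|\mathcal Xa\|_K^2\le C\|\bar\Sigma\|\|a\|_*^2$ for every $a$. Since $\hat\mu(w)-\mu=\mathcal X(\hat\theta_w-\theta_0)-\rho^0$, it follows that

$$L(w)^{1/2}=\|c_w\|+O_p(r_T). \tag{A.21}$$

Identity (A.13) does not use nesting. The argument for (A.14), with (A.20), gives $\max_m\|D_m\|_K=O_p(r_T^2/\sqrt n)$. Also $\|e\|_K=O_p(\sqrt n)$, $\|G(0)\|=O_p(r_T)$ and $\|a_w-c_w\|=O_p(r_T)$. Thus

$$\mathrm{FV}(w)-\|e\|_K^2=\|c_w\|^2+O_p(r_T\|c_w\|+r_T^2),$$

uniformly in $w$. Therefore $\|c_{\hat w}\|\le\min_w\|c_w\|+O_p(r_T)$, and both assertions follow from (A.21). □
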